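# Tight last-iterate rates for stochastic gradient descent on the hinge loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that data are linearly separable with margin $\gamma$, and that we make one pass of stochastic gradient descent on the hinge loss, in the form that covers both binary and structured prediction. The average of the $T$ iterates has expected error $O(1/(\gamma^2T))$. We determine the worst-case error of the *final* iterate.

If the step sizes may depend on $T$, the final iterate matches the average. If they may not, the best guarantee of the form $C(\gamma)/T$ has $C(\gamma)=\Theta(\gamma^{-8/3})$. Not knowing the horizon therefore costs a polynomial factor, whereas for general Lipschitz objectives it costs only $\sqrt{\log T}$.

We also find the error, up to constant factors, for every horizon and every constant step size $\eta\le 1$. With the best such step size it is $\Theta\big(\sqrt{\log(1+\gamma^{-10/3}/T)/(\gamma^2T)}\big)$, capped at one. For binary data, the constant-step bounds are tight apart from the logarithm, the exponent $8/3$ is optimal among convergent schedules, and no schedule has an exponent below $5/2$.

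## 1 Introduction

Stochastic gradient descent (SGD) on the hinge loss is among the simplest ways to train a linear predictor. It examines one example at a time, and moves towards that example if its margin is too small. The method is also known as the Perceptron with margin, and its structured version is a standard tool for tagging and parsing.

Its behavior on separable data has long been understood *on average*. Novikoff's argument [14] bounds the total loss of a run. As a result, the average iterate has expected error $O(1/(\gamma^2T))$, where $\gamma$ is the margin. This is called a *fast rate*, in contrast with the rate $1/\sqrt T$ of general stochastic convex optimization. There are many other ways to extract a good predictor from a run, including voting and validation [4, 6, 7, 8]. One may also cycle through the sample until no mistakes remain [9]. None of these analyses covers the simplest option, which is to make one pass and keep the final iterate.

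Two lines of work address final iterates. The first, prompted by a question of Shamir [16], treats arbitrary convex Lipschitz functions. Shamir and Zhang [17] showed that the final iterate is within a factor $\log T$ of the rate $1/\sqrt T$, and Harvey, Liaw, Plan and Randhawa [10] proved that this factor is necessary for the standard step sizes. Schedules that depend on $T$ remove it [11, 13, 18], as does a tuned constant step in fixed dimension [5]. For schedules that do not depend on $T$, called *anytime* schedules, Kornowski and Shamir [12] showed that the optimal rate is $\sqrt{\log(T)/T}$. For the hinge loss with step size $\eta$, this theory gives the bound $O(1/(\eta\gamma^2T)+\eta\log T)$. No choice of $\eta$ makes this a fast rate.

The second line treats *smooth* losses that share a minimizer. Improving on Attia et al. [1], Schliserman and Koren [15] showed that with a constant step size the final iterate achieves the fast rate up to a factor $\log^3T$. Their argument needs smoothness, which the hinge loss lacks.

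These results leave a basic question unanswered.

> Does the final iterate of SGD achieve a fast rate on the hinge loss with separable data? If so, is it the rate of the average?

We show that the final iterate does converge at rate $1/T$, but that every anytime schedule has a polynomially worse dependence on the margin. The optimal dependence is $\gamma^{-8/3}$, and the constant step size $\gamma^{2/3}$ attains it. A schedule that knows $T$ recovers $\gamma^{-2}$. To our knowledge, neither these upper bounds nor a polynomial gap between the two kinds of schedule has been published.

The proofs build on two ideas of Harvey et al. [10], who did not study separable data. One is their triangular construction, in which each step opens a new coordinate and the loss keeps rising. The other is their estimate for the distance between iterates, which lets the noise of SGD be bounded in terms of itself.

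## 2 Preliminaries

An *example* is a finite, non-empty, ordered list $Z$ of vectors in the Euclidean unit ball of $\mathbb R^d$. The *margin* and the *hinge loss* of $w\in\mathbb R^d$ on $Z$ are
$$\mu(w,Z)=\min_{z\in Z}\langle w,z\rangle,\qquad \ell(w,Z)=\max\{0,\,1-\mu(w,Z)\}.$$
In binary classification, a labeled point $(x,y)$ is the list with the single entry $yx$. We call one-entry lists *binary* and identify them with vectors. In structured prediction with feature map $\phi$, the list consists of the vectors $\phi(x,y)-\phi(x,y')$ for $y'\ne y$, as in [6]. Every list arises in this way.

A distribution on examples is *$\gamma$-separable* if some $u$ with $\|u\|\le1/\gamma$ has $\mu(u,Z)\ge1$ almost surely. The *risk* and the *error* of $w$ are
$$F(w)=\mathbb E\,\ell(w,Z),\qquad \operatorname{err}(w)=\Pr[\mu(w,Z)\le0].$$
Clearly $\operatorname{err}(w)\le F(w)$. An example is *active* at $w$ if $\mu(w,Z)\le1$.

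> **Algorithm 1** (SGD on the hinge loss, with step sizes $\eta_1,\eta_2,\ldots\ge0$).
>
> Set $w_0=0$. For $t=1,\ldots,T$:
> 1. Draw an independent example $Z_t$, and let $z_t$ be its first entry that minimizes $\langle w_{t-1},z\rangle$.
> 2. If $Z_t$ is active at $w_{t-1}$, make the *update* $w_t=w_{t-1}+\eta_tz_t$. Otherwise set $w_t=w_{t-1}$.
>
> Return $w_T$.

Step sizes are deterministic and may depend on $\gamma$. For a given schedule, let $R(T)$ be the supremum of $\mathbb E\operatorname{err}(w_T)$ over all dimensions and all $\gamma$-separable distributions. Let $R^{\rm bin}(T)\le R(T)$ be the supremum over distributions on binary examples.

The symbols $O,\Omega,\Theta$ hide absolute constants only. In all lower bounds, $\gamma$ is at most a sufficiently small absolute constant, and we write
$$m=\lfloor 1/(200\gamma^2)\rfloor,\qquad H_T=\sum_{t\le T}\min\{\eta_t,1\}.$$

## 3 Our Contributions

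The results for a constant step size $\eta$ are expressed through the quantity
$$X=\frac1{\sqrt\eta\,\gamma^3\,T}.$$

### 3.1 Upper bounds

**Theorem 3.1.** Run Algorithm 1 on a $\gamma$-separable distribution with constant step size $\eta\in(0,1]$. For every $T\ge1$,
$$\mathbb E F(w_T)=O\Big(\frac1{\eta\gamma^2T}+\eta\ln(1+X)\Big).$$
In particular, $\eta=\gamma^{2/3}$ gives $\mathbb EF(w_T)=O(\gamma^{-8/3}/T)$ for all $T$.

**Theorem 3.2.** Run Algorithm 1 on a $\gamma$-separable distribution with $\eta_t=\big(\frac{T+2-t}{T+1}\big)^2$. Then $\mathbb EF(w_T)\le 42/(\gamma^2T)$.

For $T\ge\gamma^{-2}$, no schedule improves on Theorem 3.2 by more than a constant factor (Lemma 5.1).

### 3.2 Lower bounds for constant step sizes

**Theorem 3.3.** For every constant step size $\eta\in(0,1]$ and every $T\ge1$,
$$R(T)=\Omega\Big(\min\Big\{1,\ \frac1{\eta\gamma^2T}+\eta\ln(1+X)\Big\}\Big),\tag{1}$$
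$$R^{\rm bin}(T)=\Omega\Big(\min\Big\{1,\ \frac1{\eta\gamma^2T}+\eta\min\{1,X\}\Big\}\Big).\tag{2}$$

So whenever the bound of Theorem 3.1 is below one, it is tight for both the risk and the error. If also $X\le1$, it is tight already for binary data. Optimizing the step size gives the following (Appendix B).

**Corollary 3.4.** With the best constant step size $\eta\in(0,1]$,
$$R(T)=\Theta\Bigg(\min\Bigg\{1,\ \sqrt{\frac{\ln(1+\gamma^{-10/3}/T)}{\gamma^2T}}\Bigg\}\Bigg).$$

For $T\ge\gamma^{-10/3}$ this is $\Theta(\gamma^{-8/3}/T)$. For smaller $T$, separability improves the general Lipschitz bound only inside the logarithm.

### 3.3 Lower bounds for arbitrary schedules

**Theorem 3.5.** For every infinite sequence of step sizes $\eta_t\ge0$,
$$\limsup_{T\to\infty}T\cdot R(T)=\Omega(\gamma^{-8/3})\qquad\text{and}\qquad\limsup_{T\to\infty}T\cdot R^{\rm bin}(T)=\Omega(\gamma^{-5/2}).$$
If the sequence converges, for instance if it is non-increasing, then the bound $\Omega(\gamma^{-8/3})$ also holds for $R^{\rm bin}$.

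Together with Theorem 3.1, this shows that the infimum of $\sup_T T\cdot R(T)$ over all schedules is $\Theta(\gamma^{-8/3})$.

**Remark.** Two gaps remain when the data must be binary. We do not know whether the logarithm in Theorem 3.1 is needed when $X$ is large. We also do not know whether a non-convergent schedule can have an exponent below $8/3$. Our structured constructions use lists of length polynomial in $1/\gamma$ and, as in [10], they use the rule that ties go to the first entry.

## 4 Techniques

**Upper bounds.** The usual analysis of a final iterate charges $\eta^2$ for each step in a window of time. For the hinge loss only updates need to be charged, but it is not obvious how many updates a late window contains. We use the distance estimate of [10], which bounds $\|w_b-w_a\|^2$ by this charge plus differences of losses. On separable data, the charge is in turn bounded by a multiple of $\|w_b-w_a\|$. This circle is a pathwise relative of the "chicken and egg" relation in [10]. Solving it shows that a window of any length costs only $O(\eta^2/\gamma^2)$. So only windows shorter than $1/\gamma^2$ contribute to the logarithmic factor.

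Very short windows do not contribute either. There are at most $M=O(1/(\eta\gamma^2))$ updates, and the waiting times between them are geometric. The iterate therefore cannot "know" the time to an accuracy better than $T/\sqrt M$. The ratio of the two scales $1/\gamma^2$ and $T/\sqrt M$ is of order $X$.

**Lower bounds.** Our distributions have three parts.

- A *clock* appears rarely. Its $M$-th update, or *tick*, occurs shortly before time $T$, with fluctuations of order $T/\sqrt M$.
- *Drivers* are inactive while they wait for that tick. They then make a burst of about $1/\gamma^2$ updates.
- A *target* is pushed to a negative margin by the burst. It is rarer than the drivers by a factor of about $\eta$, so its own updates cannot undo the push.

To gain the logarithm, we arrange the drivers in the triangular, harmonically weighted pattern of [10]. That construction follows one deterministic trajectory, which random updates on the target would destroy. We preserve the trajectory by making the target triangular as well.

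For arbitrary schedules, the difficulty is that irregular step sizes make the clock irregular. We let each tick open a new coordinate, so that the clock counts its ticks regardless of their sizes.

## 5 Lower bound on error of final iterate, binary case

This section proves (2). The lemmas of Sections 5.1 and 5.2 hold for arbitrary step sizes and are used again later.

### 5.1 The cost of small steps

**Lemma 5.1.** For every schedule and every $T$, we have $R^{\rm bin}(T)=\Omega(\min\{1,1/(\gamma^2H_T)\})$.

*Proof.* Take orthonormal vectors $e_0$ and $e_i,e_i'$ for $i\le m$. Give each of $a_i=e_i$ and $b_i=(e_i'-e_i)/2$ probability $p=\min\{1/(2m),1/(4H_T)\}$, and give the remaining probability to $e_0$. The vector $u=e_0+\sum_i(e_i+3e'_i)$ certifies $\gamma$-separability.

Fix $i$. Let $A$ and $B$ be the sums of $\eta_t$ over the times $t\le T$ at which $a_i$ and $b_i$ are drawn. Let $\alpha$ and $\beta$ be the corresponding sums over updates. The margins of $a_i$ and $b_i$ are $\alpha-\beta/2$ and $(\beta-\alpha)/2$. Thus $a_i$ is active as long as its sum is at most $1$, so $\alpha\ge\min\{1,A\}$. Also $\beta\le B$.

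By symmetry, $\Pr[B\le A]\ge1/2$. Markov's inequality for the truncated steps $\min\{\eta_t,1\}$ gives $\Pr[B>1]\le pH_T\le1/4$. Hence $b_i$ has margin at most $0$ with probability at least $1/4$, and the expected error is at least $mp/4$. ∎

This is the only place where a margin of exactly zero is counted as an error. Settling such ties by a coin flip would lose a factor of two.

### 5.2 Clocks and bursts

**Claim 5.2.** Let $M\ge10^4$ and $T\ge4M$. Set $\Delta=\lceil10T/\sqrt M\rceil$ and $\nu=M/(T-3\Delta/2)$, so that $\Delta\le T/4$ and $\nu\le2M/T$. If $\sigma$ is the time of the $M$-th success in independent trials of probability $\nu$, then $\Pr[T-2\Delta<\sigma\le T-\Delta]\ge0.96$.

*Proof.* We have $\mathbb E\sigma=T-3\Delta/2$ and $\operatorname{Var}\sigma\le M/\nu^2\le T^2/M$. Apply Chebyshev's inequality. ∎

Let $n\le\Delta$ be a positive integer and let $1\le\Lambda\le\sqrt{n/2}$. A *burst gadget* consists of binary drivers $h_1,\ldots,h_n$ and a binary target $r$ such that
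$$\langle h_i,h_j\rangle=\mathbf 1[i=j],\qquad\langle h_i,r\rangle=-\Lambda/n,\qquad\|r\|^2=2\Lambda^2/n.$$
The gadget has total probability $p=n/(2000\Delta)$. A fraction $q=1/(100\Lambda)$ of this belongs to $r$, and the drivers share the rest equally.

**Lemma 5.3.** Suppose that the distribution contains a burst gadget and that $H_T-H_{T-\Delta}\ge10^5\Delta/\Lambda$. Let $\sigma$ be a stopping time. Let $\mathcal E$ be an event of probability at least $1/2$, determined by time $\sigma$, on which:

1. $T-2\Delta<\sigma\le T-\Delta$;
2. $\langle w_\sigma,h_i\rangle\le1$ for all $i$, and $\langle w_\sigma,r\rangle\le2$;
3. every later update from outside the gadget uses a vector whose inner products with $h_1,\ldots,h_n,r$ are non-positive.

Then $\mathbb E\operatorname{err}(w_T)=\Omega(n/(\Lambda\Delta))$.

*Proof.* Condition on a history up to time $\sigma$ that lies in $\mathcal E$. Let $P$ be the set of times in $(\sigma,T]$ at which the gadget is drawn, and let $Y=\sum_{t\in P}\eta_t$.

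Since $\mathbb E|P|\le n/1000$, we have $|P|\le n/100$ with probability at least $0.9$. The sum of $\min\{\eta_t,1\}$ over $P\cap(T-\Delta,T]$ has mean at least $50n/\Lambda\ge50$, and its variance is at most its mean. So $Y\ge25n/\Lambda$ with probability at least $0.9$.

Condition on a set $P$ with both properties. The times at which $r$ is drawn contribute $qY$ to $Y$ in expectation. The times that repeat a driver already drawn in $P$ contribute at most $Y|P|/n\le Y/100$ in expectation. With probability at least $0.8$, these contributions are at most $Y/(10\Lambda)$ and $Y/10$. First appearances of drivers then contribute at least $0.8Y$.

Each first appearance causes an update, because only its own updates can raise a driver's margin. Therefore
$$\langle w_T,r\rangle\le2-0.8Y\cdot\frac\Lambda n+\frac Y{10\Lambda}\cdot\frac{2\Lambda^2}n=2-0.6\,\frac{\Lambda Y}n<0.$$
The target, which has probability $pq$, is thus misclassified with probability at least $\frac12\cdot0.8\cdot0.8$. ∎

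### 5.3 Constant step sizes

Dividing all vectors by $3$ affects the margins in the same way as dividing $\eta$ by $9$. It changes $\gamma$ by a factor of $3$. So it suffices to prove (2) for $\eta\le1/5$. By Lemma 5.1, we may also assume that
$$\eta\min\{1,X\}\ge\frac C{\eta\gamma^2T}$$
for a large absolute constant $C$. This gives $\eta^{3}\ge C^2\gamma^2$ and $T\ge C/(\eta\gamma)^2\ge C^3/\eta^5$. Set
$$n=\min\{m,\lfloor(\eta T^2)^{1/3}\rfloor\},\qquad M=\lceil n/\eta\rceil,\qquad\Lambda=10^5/\eta.$$
Then $\eta^3n=\Omega(C^2)$ and $T\ge n^{3/2}/\sqrt\eta$. For large $C$, Claim 5.2 applies and defines $\Delta$ and $\nu$. We have $n\le\Delta$ and $\Lambda\le\sqrt{n/2}$, so we may take a burst gadget with these parameters.

The gadget is active at $w_0=0$. We will show that it comes to rest in a state that does not depend on the order of the examples. This is an instance of the least action principle for abelian networks [3].

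**The rest state.** Call a pair $(k,j)$ of non-negative integers *stable* if
$$\eta\,(k-\Lambda j/n)>1\qquad\text{and}\qquad\eta\,(2\Lambda^2j/n-\Lambda k)>1.\tag{3}$$
The left-hand sides are the margins of a driver and of the target after $k$ updates on each driver and $j$ updates on the target.

The pair $j=\lceil4n/(\Lambda\eta)\rceil$, $k=\lfloor\Lambda j/n+1/\eta\rfloor+1$ is stable. The coordinatewise minimum of two stable pairs is also stable. So there is a least stable pair $(k^*,j^*)$, and it satisfies $1\le k^*\le7/\eta$ and $1\le j^*\le5n/(\Lambda\eta)$.

The pair $(k^*-1,j^*)$ satisfies the second inequality in (3), so it violates the first. Hence the drivers' margin at $(k^*,j^*)$ is $1+\delta$ for some $\delta\in(0,\eta]$. In the same way, the target's margin is at most $1+\eta\|r\|^2\le2$.

**The distribution.** Add a binary clock $c$ of probability $\nu$, with
$$\|c\|^2=1/n,\qquad\langle c,h_i\rangle=-\xi/n,\qquad\langle c,r\rangle=0,\qquad\text{where }\xi=\frac{\delta n}{\eta M}\le\frac15.$$
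The remaining probability goes to a unit vector orthogonal to all the others. Apply Lemma A.3 with weight $5$ on each driver, $3n/\Lambda$ on $r$, $2n$ on $c$, and $1$ on the last vector. It shows that these vectors exist and that the distribution is $\gamma$-separable.

Let $\sigma$ be the time of the $M$-th appearance of $c$. Each of the first $M$ appearances causes an update, since $(M-1)\eta/n\le1$. Each lowers the drivers' margins by $\delta/M$.

**Claim 5.4.** Up to time $\sigma$, no driver is updated more than $k^*$ times, and $r$ is updated at most $j^*$ times.

*Proof.* Use induction on time. While these bounds hold and fewer than $M$ ticks have occurred, a driver with $k^*$ updates has margin greater than $1+\delta-\delta=1$. The target with $j^*$ updates also has margin greater than $1$. Neither can be updated again. ∎

**Claim 5.5.** With probability at least $0.9$, by time $T/2$ each driver has at least $k^*$ updates and $r$ has at least $j^*$.

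*Proof.* We move a pair $(k,j)$ from $(0,0)$ to $(k^*,j^*)$. Throughout, every driver has at least $k$ updates and $r$ has at least $j$. Any intermediate pair violates (3), so one of two cases applies.

- If it violates the first inequality, then $k<k^*$, and every driver with exactly $k$ updates is active. Wait until each driver has appeared again, and increase $k$ by one.
- Otherwise $j<j^*$, and the target is active if it has exactly $j$ updates. Wait until it appears, and increase $j$ by one.

The first kind of wait has mean $O(\Delta\ln n)$, by the coupon collector bound. The second has mean $1/(pq)=O(\Lambda\Delta/n)$. The total mean is $O(\Delta\ln(n)/\eta)=O(T\ln(n)/\sqrt{\eta n})$. This is at most $T/20$, because $\eta n\ge n^{2/3}$ and $n$ is large. Markov's inequality completes the proof. ∎

When the events of Claims 5.2 and 5.5 both hold, the update counts at time $\sigma$ are exactly $(k^*,j^*)$. Every driver then has margin $1$, and the target has margin at most $2$. Also $H_T-H_{T-\Delta}=\eta\Delta=10^5\Delta/\Lambda$. Lemma 5.3 gives
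$$R^{\rm bin}(T)=\Omega\Big(\frac n{\Lambda\Delta}\Big)=\Omega\Big(\frac{\sqrt\eta\,n^{3/2}}T\Big)=\Omega(\eta\min\{1,X\}).$$
This proves (2).

## 6 Lower bound on error of final iterate, structured case

This section proves (1). Let $B=\min\{1,\eta\ln(1+X)\}$. In view of (2), we may assume that $X\ge C$ and $B\ge C/(\eta\gamma^2T)$ for a large absolute constant $C$. Set
$$M=\Big\lceil\frac m\eta\Big\rceil,\quad K=\Big\lfloor\frac m{20000}\Big\rfloor,\quad D=\Big\lceil\frac{20T}{\sqrt M}\Big\rceil,\quad J=\ln\frac K{2D},\quad\Lambda=\max\Big\{1,\frac{1280}{\eta J}\Big\}.$$
We have $T/M=\Omega(C/B)$ and $K/D=\Theta(X)$. For large $C$ it follows that $2D<K$, that $J=\Theta(\ln(1+X))$, that $\Lambda=\Theta(1/B)$, and that $T\ge200\Lambda M$. Since $D\le K\le M$, we also get $D\ge\Lambda\sqrt M\ge\Lambda\sqrt D$, and so $D\ge\Lambda^2$.

**The examples.** Let $e_1,\ldots,e_{K+1}$ be orthonormal. Let $s$ and $c$ have squared norm $1/m$ and be orthogonal to each other and to every $e_i$. Define
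$$k_0=\lfloor m/\eta\rfloor+1,\qquad A=\frac{\eta k_0}m>1,\qquad\xi=\frac{(2A-1)m}{\eta M}\le2,\qquad\pi=2s-\xi c.$$
For $\lambda\in\{1,\Lambda\}$ and $i\le K+1$, let
$$h_i^\lambda=\pi+\frac{e_i}2-\lambda\sum_{j<i}a_je_j,\qquad\text{where}\quad a_j=\frac1{80(K+D-j)}.$$
Write $Z^\lambda=(s,h_1^\lambda,\ldots,h_{K+1}^\lambda)$. Here $Z^1$ is the driver, $Z^\Lambda$ is the target, and we call both *triangular*.

We have $\|\pi\|^2\le8/m$ and $\Lambda^2\sum_ja_j^2\le\Lambda^2/(3200D)$, so all these vectors lie in the unit ball. The vector $u=m(c+2s)$ certifies $\gamma$-separability. Note also that $a_j\ge64/m$ for all $j$.

With probability $\nu$ the example is the binary clock $c$. Otherwise it is triangular, with $\lambda=\Lambda$ with conditional probability $1/\Lambda$, and $\lambda=1$ otherwise. By the intermediate value theorem, we can choose $\nu\in[M/T,2M/T]$ so that
$$(1-\nu)(T-M/\nu)=K-D/2.$$

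**Three likely events.** Continue the sequence of examples beyond time $T$. Let $\sigma$ be the time of the $M$-th appearance of $c$. Let $\lambda_1,\lambda_2,\ldots$ be the types of the triangular examples after $\sigma$, and let $N$ be the number of these that arrive by time $T$.

**Claim 6.1.** With probability at least $1/2$, all of the following hold.

1. In every prefix of the sequence, at most a third of the examples are $c$.
2. $\sum_{i=j+1}^K\lambda_i\le20(K-j)$ for every $j<K$.
3. $K-D\le N\le K$.

*Proof.* By Fact A.1, the first event fails with probability at most $3\nu\le0.03$. The $\lambda_i$ are i.i.d. with mean at most $2$. Applying the same fact to them in reverse order, the second event fails with probability at most $0.1$.

Let $N'$ be the number of triangular examples up to time $T$, minus the number $\sigma-M$ up to time $\sigma$. Then $N=\max\{N',0\}$ and $\mathbb EN'=K-D/2$. The standard deviation of $N'$ is at most $\sqrt{T\nu}+\sqrt M/\nu\le2T/\sqrt M\le D/10$. So the third event fails with probability at most $0.04$. ∎

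**The trajectory.** Assume from now on that these events hold.

**Claim 6.2.** We have $w_\sigma=\eta(k_0s+Mc)$. In particular, $\langle w_\sigma,s\rangle=A$ and $\langle w_\sigma,\pi\rangle=1$.

*Proof.* Suppose that $w=\eta(ks+jc)$ with $k\le k_0$ and $j<M$. Then $c$ is active, $s$ has margin $\eta k/m$, and every $h_i^\lambda$ has margin $\eta(2k-\xi j)/m$.

While $k<k_0$, every example so far has caused an update, so the first event gives $k\ge2j\ge\xi j$. Thus $s$ is the first minimizer in each triangular example, and its margin is at most $1$. The next triangular example therefore adds $\eta s$.

Once $k=k_0$, all these margins exceed $1$ until $j$ reaches $M$. The value $k_0$ is reached in time, because at least $2M\ge k_0$ triangular examples precede $\sigma$. ∎

**Lemma 6.3.** For $k\le K$, the $k$-th triangular example after $\sigma$ adds $\eta h_k^{\lambda_k}$ to the iterate. Whenever exactly $k\le K$ of them have arrived, the iterate $w$ satisfies
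$$\mu(w,Z^\lambda)\le1-\frac{\lambda\eta}8\sum_{j\le k}a_j\qquad\text{for }\lambda\in\{1,\Lambda\}.\tag{4}$$

*Proof.* We use induction on $k\ge0$. Suppose that the first $k$ triangular examples caused the stated updates. Then $\langle w,e_j\rangle=0$ for $j>k$. For $j\le k$, the second event gives
$$\langle w,e_j\rangle=\eta\Big(\frac12-a_j\sum_{i=j+1}^k\lambda_i\Big)\ge\frac\eta4.$$
Further updates on $c$ can only decrease $\langle w,\pi\rangle$. Hence
$$\langle w,\pi\rangle\le1+\frac{8\eta k}m\le1+\frac\eta8\sum_{j\le k}a_j.$$

All the vectors $h_i^\lambda$ with $i>k$ have the same margin, namely $\langle w,\pi\rangle-\lambda\sum_{j\le k}a_j\langle w,e_j\rangle$. This is at most the right-hand side of (4). For $i\le k$, the margin of $h_i^\lambda$ exceeds this value by
$$\frac{\langle w,e_i\rangle}2+\lambda\sum_{j=i}^ka_j\langle w,e_j\rangle>0.$$
The margin of $s$ never decreases, so it exceeds $1$. Thus $Z^\lambda$ is active and its first minimizer is $h_{k+1}^\lambda$, which completes the induction. ∎

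At time $T$ we have $k=N\in[K-D,K]$, and
$$\sum_{j\le N}a_j\ge\frac1{80}\sum_{i=2D}^{K+D-1}\frac1i\ge\frac J{80}.$$
By (4), $\mu(w_T,Z^\Lambda)\le1-\Lambda\eta J/640\le-1$. Hence $R(T)\ge(1-\nu)/(2\Lambda)=\Omega(B)$. This proves (1), and with it Theorem 3.3.

## 7 Lower bound on error of final iterate, arbitrary schedules

This section proves Theorem 3.5. If only finitely many step sizes are non-zero, the theorem follows from Lemma 5.1. Otherwise we may delete the zero steps, since each distribution of iterates is then reached at a time that is no later. So assume that $\eta_t>0$ for all $t$.

Let $\bar\eta=\limsup_TH_T/T\in[0,1]$. Lemma 5.1 gives
$$\limsup_TT\cdot R^{\rm bin}(T)=\Omega\big(1/(\bar\eta\gamma^2)\big),$$
where the bound is infinite if $\bar\eta=0$. This settles the case $\bar\eta<\gamma^{2/3}$. For the remaining case we prove the following.

**Lemma 7.1.** If $\bar\eta\ge\gamma^{2/3}$, then $\limsup_TT\cdot R(T)=\Omega(\sqrt{\bar\eta}/\gamma^3)$ and $\limsup_TT\cdot R^{\rm bin}(T)=\Omega(\bar\eta/\gamma^3)$. If $\eta_t$ converges, the first bound also holds for $R^{\rm bin}$.

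The theorem follows, because $\sqrt{\bar\eta}/\gamma^3\ge\gamma^{-8/3}$ and $\max\{1/(\bar\eta\gamma^2),\bar\eta/\gamma^3\}\ge\gamma^{-5/2}$. The three statements of the lemma use one construction with three different clocks.

### 7.1 The common construction

Each clock has a number $M\ge10^4$ of ticks, which does not depend on $T$. Let $T\to\infty$ along a sequence on which $H_T/T\to\bar\eta$, and take $\Delta$ and $\nu$ from Claim 5.2. The ratio $\Delta/T$ tends to a positive constant, and $H_{T-\Delta}\le(\bar\eta+o(1))(T-\Delta)$. So for large $T$,
$$H_T\le2\bar\eta T\qquad\text{and}\qquad H_T-H_{T-\Delta}\ge\bar\eta\Delta/2.$$
Take a burst gadget with $n=m$ and $\Lambda=2\cdot10^5/\bar\eta$. We have $\Lambda\le\sqrt{m/2}$ because $\gamma$ is small, and the condition on step sizes in Lemma 5.3 holds.

The clock adds vectors $c_1,\ldots,c_k$, where $k$ is $1$ or $m$. The last one has inner product $-1/(10m)$ with every driver. All inner products that we do not specify are zero. Let $G$ be the Gram matrix of the gadget and these vectors. For each clock, Lemma A.3 applies with weight $5$ on each driver, weight $3m/\Lambda$ on $r$, and total weight at most $12m$.

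**The starter.** Lemma A.3 provides a vector $v$ with $\|v\|^2\le12m$ that has inner product $0$ with $c_1$ and $1$ with every other vector of $G$. Let $t_0$ be the first time at which $S_0=\sum_{t\le t_0}\eta_t$ exceeds $48m$.

Each clock also specifies a number $\delta\in(0,1]$. The vector $(1+\delta)v/S_0$ has squared norm at most $1/(48m)$. Add a multiple of a new coordinate vector to it, to obtain a vector $s$ with $\|s\|^2=1/(48m)$. The binary example $s$ receives all the probability not used by the gadget and the clock, which is $1-o(1)$.

With probability $1-o(1)$, the first $t_0$ examples all equal $s$. Each then causes an update, so $w_{t_0}=S_0s$. At this point $c_1$ has margin $0$, and the other vectors of $G$ have margin $1+\delta$. The margin of $s$ exceeds $1$. It never decreases, because every vector in the distribution has non-negative inner product with $s$. So $s$ causes no further updates.

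**Separability.** Let $v_{\mathbf 1}$ be the vector from Lemma A.3 that has inner product $1$ with every vector of $G$. The first clock below also uses new orthonormal vectors $g_1,\ldots,g_m$. Set $u=v_{\mathbf 1}+48m\,s+2\sum_ig_i$, omitting the last term for the other clocks. This vector has margin at least $1$ on every example, and $\|u\|\le13\sqrt m\le1/\gamma$.

**What the clock must do.** For each clock, we will show that with probability at least $1/2$ the following happens. The $M$-th tick occurs at a time $\sigma\in(T-2\Delta,T-\Delta]$, the gadget is not updated before $\sigma$, and all drivers are active at $w_\sigma$. The target then has margin $1+\delta\le2$. Clock updates have non-positive inner products with the gadget. So Lemma 5.3 gives
$$\mathbb E\operatorname{err}(w_T)=\Omega\big(\bar\eta\,m\sqrt M/T\big).\tag{5}$$

### 7.2 The three clocks

**A structured clock for any schedule.** Let $k=1$ and $\|c_1\|=1$, with weight $4$. Set
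$$M=\lfloor m/(40\bar\eta)\rfloor,\qquad\delta=\min\{1,\eta_1,\ldots,\eta_T\}/(20m).$$
Let $f_M=c_1$, and let $f_1,\ldots,f_{M-1},g_1,\ldots,g_m$ be new orthonormal vectors, orthogonal to everything else. The clock is a single example of probability $\nu$. It lists all the vectors $(g_i+f_j)/2$ in lexicographic order. Let $\sigma$ be the time of its $M$-th appearance.

An update on the clock increases the smallest $g$-coordinate and the first of the smallest $f$-coordinates. So its $j$-th update opens coordinate $f_j$, whatever the step size. Before its $M$-th update, the clock can be inactive only if all $m$ of the $g$-coordinates exceed $2$. That requires the truncated steps $\min\{\eta_t,1\}$ at its appearances to sum to at least $m$. Up to time $T$ this sum has mean $\nu H_T\le4M\bar\eta\le m/10$, so it reaches $m$ with probability at most $0.1$.

Together with Claim 5.2, this shows that with probability at least $0.86-o(1)$, the time $\sigma$ lies in the required window and each of the first $M$ appearances causes an update. The first $M-1$ of them do not affect the gadget. The last lowers each driver's margin by $\eta_\sigma/(20m)\ge\delta$. The bound (5) is then $\Omega(\sqrt{\bar\eta}/(\gamma^3T))$.

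**A binary clock for any schedule.** Let $k=M=m$, and take $\delta$ as above. Let $\|c_j\|=1$ and $\langle c_j,c_{j+1}\rangle=-1/4$, with weight $4$ on each $c_j$. Each $c_j$ is a binary example of probability $\nu$. Let $\sigma_0=0$, and let $\sigma_j$ be the first time after $\sigma_{j-1}$ at which $c_j$ appears.

The vector $c_{j+1}$ has margin $1+\delta$ until the first update on $c_j$. That update makes $c_{j+1}$ active, and it stays active until it is drawn. By induction, the first update on $c_j$ occurs at time $\sigma_j$. In the same way, the drivers first become active at time $\sigma=\sigma_m$. The gaps $\sigma_j-\sigma_{j-1}$ are independent and geometric, so Claim 5.2 applies. The bound (5) is $\Omega(\bar\eta/(\gamma^3T))$.

**A binary clock for convergent schedules.** If $\lim\eta_t\ge1$, then $\bar\eta=1$ and the previous clock suffices. Otherwise $\eta_t\to\bar\eta$. Let $k=1$ and $\|c_1\|^2=1/m$, with weight $2m$. Set
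$$M=\lceil m/(2\bar\eta)\rceil,\qquad\delta=(M-\tfrac12)\bar\eta/(10m).$$
The clock is the binary example $c_1$ with probability $\nu$, and $\sigma$ is the time of its $M$-th appearance.

With probability $1-o(1)$, the clock appears only at times when $|\eta_t-\bar\eta|\le\bar\eta/(4M)$. Its first $M-1$ steps then sum to less than $(M-\frac12)\bar\eta\le m$, so it stays active and the drivers stay inactive. Its first $M$ steps sum to more than $(M-\frac12)\bar\eta$, which activates the drivers. By Claim 5.2 the bound (5) applies, and it is $\Omega(\sqrt{\bar\eta}/(\gamma^3T))$.

This proves Lemma 7.1 and Theorem 3.5.

## 8 Upper bounds on error of final iterate

In this section the step sizes satisfy $1\ge\eta_1\ge\eta_2\ge\cdots>0$. The run may be continued beyond time $T$ for the purpose of analysis. We write $F_t=\mathbb EF(w_t)$.

### 8.1 The cost of a window

**Lemma 8.1.** The step sizes of all updates sum to at most $3/\gamma^2$. Moreover, for $0\le a\le N$,
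$$\sum_{t=0}^N\eta_{t+1}F_t\le\frac2{\gamma^2}\qquad\text{and}\qquad\sum_{t=a}^N\eta_{t+1}(F_t-F_a)\le\frac{\eta_{a+1}^2}2\min\Big\{N+1-a,\ \frac1{\gamma^2}\Big\}.$$

*Proof.* Let $b=N+1$, and let $S$ be the sum of the step sizes of the updates at times $a+1,\ldots,b$. Taking the inner product with $u$ shows that $\|w_b-w_a\|\ge\gamma S$. An update at time $t$ increases $\|w\|^2$ by at most $2\eta_t+\eta_t^2\le3\eta_t$. For $a=0$ this gives $\gamma^2S^2\le3S$, which is the first statement.

Let $v$ be any vector. At an update, $\langle z_t,w_{t-1}-v\rangle\le\ell(v,Z_t)-\ell(w_{t-1},Z_t)$. At any other step, $\ell(w_{t-1},Z_t)=0$. Expanding $\|w_t-v\|^2$ and summing over $t$ gives
$$2\sum_{t=a+1}^b\eta_t\big(\ell(w_{t-1},Z_t)-\ell(v,Z_t)\big)\le\|w_a-v\|^2-\|w_b-v\|^2+\eta_{a+1}S.\tag{6}$$
For $a=0$ and $v=u$, we have $\ell(u,Z_t)=0$, and the right-hand side is at most $4/\gamma^2$.

For $v=w_a$, inequality (6) is the distance estimate of [10]. Its right-hand side is at most $\eta_{a+1}S-\gamma^2S^2$. This is at most $\eta_{a+1}^2(b-a)$, and maximizing over $S$ shows that it is also at most $\eta_{a+1}^2/(4\gamma^2)$.

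Both inequalities follow by taking expectations, since $Z_t$ is independent of $w_a$ and $w_{t-1}$. ∎

We now apply the suffix argument of Shamir and Zhang [17]. Fix $N$, and let
$$W_a=\sum_{t=a}^N\eta_{t+1},\qquad A_a=\frac1{W_a}\sum_{t=a}^N\eta_{t+1}F_t.$$
For $a<N$ we have $A_{a+1}-A_a=\eta_{a+1}(A_a-F_a)/W_{a+1}$. So Lemma 8.1 gives
$$A_0\le\frac2{\gamma^2W_0},\qquad A_{a+1}-A_a\le\frac{\eta_{a+1}^3\min\{N+1-a,\gamma^{-2}\}}{2W_aW_{a+1}}.\tag{7}$$

*Proof of Theorem 3.2.* Take $N=T$, so that $A_T=F_T$. For $a<T$, put $k=T+1-a\ge2$. Then
$$\eta_{a+1}=\frac{k^2}{(T+1)^2},\qquad W_a\ge\frac{k^3}{3(T+1)^2},\qquad W_{a+1}\ge\frac{k^3}{24(T+1)^2}.$$
By (7), $A_0\le6/(\gamma^2(T+1))$, and each of the $T$ increments is at most $36/(\gamma^2(T+1)^2)$. ∎

**Lemma 8.2.** For a constant step size $\eta$ and integers $1\le\Delta\le N+1$,
$$\frac1\Delta\sum_{t=N+1-\Delta}^NF_t\le\frac2{\eta\gamma^2(N+1)}+4\eta\ln\Big(1+\frac1{\gamma^2\Delta}\Big).$$

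*Proof.* Let $k=N-a$ and $\psi(x)=1/(x(1+\gamma^2x))$. The increment in (7) is at most $\frac\eta2\min\{1/k,1/(\gamma k)^2\}\le\eta\psi(k)$. The function $\psi$ is decreasing and satisfies $\psi(k)\le4\psi(k+1)$ for $k\ge1$. Hence
$$\sum_{k\ge\Delta}\psi(k)\le4\int_\Delta^\infty\psi(x)\,dx=4\ln\Big(1+\frac1{\gamma^2\Delta}\Big).\qquad∎$$

### 8.2 From a window to the final iterate

With a constant step size, Lemma 8.1 shows that there are at most $M=3/(\eta\gamma^2)$ updates. The next lemma deduces that the expected risk has no peak narrower than about $T/\sqrt M$.

**Lemma 8.3.** If $T\ge2M$ and $j$ is an integer with $|j|\le T/(4\sqrt M)$, then $F_T\le F_{T-j}+F_{T+j}$.

*Proof.* For $k\le M$, let $G_k(t)$ be the contribution to $F_t$ from runs with exactly $k$ updates in the first $t$ steps. It suffices to prove the inequality for each $G_k$.

Run the algorithm for $k$ steps, and call its iterates $v_0,\ldots,v_k$. Let $V=F(v_k)$ if all $k$ steps are updates, and $V=0$ otherwise. Let $q_i$ be the probability that a fresh example is inactive at $v_i$. Summing over the numbers $n_i$ of idle steps spent at $v_i$, we obtain, for $t\ge k$,
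$$G_k(t)=\mathbb E\Big[V\sum_{n_0+\cdots+n_k=t-k}\ \prod_{i=0}^kq_i^{n_i}\Big].$$

Let $(U_0,\ldots,U_k)$ be uniform on the probability simplex and independent of the run, and let $Q=\sum_iU_iq_i$. The Dirichlet integral gives $\mathbb E\prod_iU_i^{n_i}=k!\,\prod_in_i!\,/\,t!$ whenever $\sum_in_i=t-k$. By the multinomial theorem,
$$G_k(t)=\binom tk\,\mathbb E\big[VQ^{t-k}\big].$$

We have $T-|j|\ge k$. The Cauchy–Schwarz inequality therefore gives
$$G_k(T)^2\le G_k(T-j)\,G_k(T+j)\prod_{i=0}^{k-1}\Big(1-\frac{j^2}{(T-i)^2}\Big)^{-1}.$$
Since $T-i\ge T/2$, the product is at most $(1-4Mj^2/T^2)^{-1}\le4/3$. The arithmetic–geometric mean inequality finishes the proof. ∎

*Proof of Theorem 3.1.* First suppose that $T\ge2M$. Let $j_0=\lfloor T/(4\sqrt M)\rfloor$ and $\Delta=2j_0+1\ge T/(4\sqrt M)$. Average Lemma 8.3 over $|j|\le j_0$, and apply Lemma 8.2 with $N=T+j_0$:
$$F_T\le\frac2\Delta\sum_{t=T-j_0}^{T+j_0}F_t\le\frac4{\eta\gamma^2T}+8\eta\ln\big(1+4\sqrt3\,X\big).$$

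Now suppose that $T<2M$. Lemma 8.2 with $N=T$ and $\Delta=1$ gives $F_T\le2/(\eta\gamma^2T)+8\eta\ln(1+1/\gamma)$. In this case $1/\gamma\le6X/\sqrt\eta$, so
$$\eta\ln(1+1/\gamma)\le\eta\ln(1+X)+\eta\ln(6/\sqrt\eta).$$
The last term is $O(1)$, while $1/(\eta\gamma^2T)\ge1/6$. So the stated bound holds here too.

Finally, $\ln(1+X)\le X$, so both terms are at most $\gamma^{-8/3}/T$ when $\eta=\gamma^{2/3}$. ∎

## Appendix A. Standard results

**Fact A.1** (Doob's inequality for the reverse martingale of averages). If $Y_1,Y_2,\ldots$ are i.i.d. and non-negative, then $\Pr\big[\sup_k\frac1k\sum_{i\le k}Y_i>a\big]\le\mathbb E[Y_1]/a$ for every $a>0$.

**Fact A.2** ([2, Chapter 6, Theorem 2.3]). Let $G$ be a square matrix with non-positive off-diagonal entries. Suppose that $x$ and $Gx$ both have positive entries for some vector $x$. Then all principal minors of $G$ are positive, and $G^{-1}$ has non-negative entries.

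**Lemma A.3.** Let $G$ be symmetric, with diagonal entries at most $1$ and non-positive off-diagonal entries. Suppose that a vector $x$ of positive *weights* satisfies $Gx\ge\mathbf 1$ entrywise. Then $G$ is the Gram matrix of linearly independent vectors $z_i$ in the unit ball. For every $b$ with entries in $[0,1]$, their span contains a vector $v_b$ with $\langle v_b,z_i\rangle=b_i$ for all $i$. Any two such vectors satisfy $0\le\langle v_b,v_{b'}\rangle\le\sum_ix_i$.

*Proof.* By Fact A.2, $G$ is positive definite, so the $z_i$ exist. Let $v_b=\sum_i(G^{-1}b)_iz_i$. Then $\langle v_b,v_{b'}\rangle=b^\top G^{-1}b'$. Since $G^{-1}$ is non-negative, this lies between $0$ and $\mathbf 1^\top G^{-1}\mathbf 1\le\mathbf 1^\top G^{-1}Gx=\sum_ix_i$. ∎

## Appendix B. Proof of Corollary 3.4

If $\gamma^2T\le1$, both sides are $\Theta(1)$. Otherwise let $Y=\gamma^{-10/3}/T$, $L=\ln(1+Y)$ and $\eta^*=(\gamma^2TL)^{-1/2}$. The quantity $\gamma^2TL$ increases with $T$, so it is at least $\ln(1+\gamma^{-4/3})\ge1$. Hence $\eta^*\le1$.

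At $\eta=\eta^*$ we have $X=Y^{3/4}L^{1/4}$. Considering $Y\le1$ and $Y>1$ separately shows that $\ln(1+X)=\Theta(L)$. So both terms in Theorem 3.1 are $\Theta\big(\sqrt{L/(\gamma^2T)}\big)$, which gives the upper bound.

The first term decreases with $\eta$ and the second increases with $\eta$. For any other step size, one of them is therefore at least its value at $\eta^*$. The lower bound now follows from (1). ∎
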